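# Lower Bounds for Comparison-Based Weighted Matching via Randomized Composable Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm finds a 2-approximate maximum weight matching using only the order of the edge weights. Assadi, Bateni and Mirrokni (ICML 2019) obtained ratio $2+\varepsilon$ in two rounds with randomized composable coresets, but their second round uses the numerical weights. We prove that numerical weights are necessary in this framework. Consider any comparison-based algorithm whose coresets are subgraphs, and in which each machine and the coordinator receive at most a $1/\log^4 n$ fraction of the edges. On a family of bipartite graphs with $n^{1+\Omega(1/\log\log n)}$ edges, its ratio is at least $(3+\sqrt5)/2-\varepsilon\approx2.618$. For the greedy coreset, with multiplicity at least one and sampling rate tending to zero, the best comparison-based post-processing has ratio exactly 3, and plain greedy post-processing has ratio exactly 4. A different comparison-based coreset achieves $35/12+\varepsilon$ on bipartite graphs.

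## 1 Introduction

The greedy algorithm for maximum weight matching (MWM) does no arithmetic on the weights. Once the edges are sorted, its output is a 2-approximation for every weight function with that order. This is useful when the weights are scores whose ranking is more reliable than their values.

Assadi, Bateni and Mirrokni [ABM19] gave a two-round parallel version of this algorithm. Each edge is copied to a few random machines, each machine returns its greedy matching, and a coordinator finds a matching in the union. If the coordinator computes a near-optimal matching, the ratio is $2+\varepsilon$. For the version they implement, in which the coordinator runs greedy again, they prove only $3+\varepsilon$.

Could a sharper analysis, another coordinator, or another coreset reach ratio 2 using only comparisons, as the sequential algorithm does? We show that none can.

### 1.1 Background and Related Work

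Assadi and Khanna [AK17] introduced randomized composable coresets for matching. They showed that a constant ratio requires size $\Omega(n)$, and [ABM19] extended this to constant multiplicity. For unweighted graphs, near-linear size suffices for ratio $3/2+\varepsilon$ [ABB+19]. The lower bounds on the *ratio* that we know at this size concern particular coresets: 2 for maximum matchings [ABB+19] and $3/2$ for matching skeletons [KMT20].

General lower bounds are known in neighboring models. Goel, Kapralov and Khanna [GKK12] used Ruzsa–Szemerédi graphs to prove a bound of $3/2$ for one-way protocols with near-linear communication and an adversarial partition. Assadi, Jiang and Xiang [AJX26] showed that 2 is optimal for single-pass semi-streaming algorithms in adversarial order. Under a random partition, a sample of the edges reveals the hidden part of the instance of [GKK12]. Assadi and Behnezhad [AB21] addressed this with XOR gadgets, ruling out ratio $1+\Theta(1/\log n)$ for random-order semi-streaming algorithms.

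Algorithms that see only rankings are also called *ordinal*. They have been studied for metric matching [AS15, AZ17] and for secretary problems [HK17].

| Coreset | Post-processing | Previous ratio [ABM19] | Our lower bound | Our upper bound |
|---|---|---|---|---|
| greedy | uses numerical weights | $2+\varepsilon$ | | |
| greedy | greedy | $4+\varepsilon$ | $4-\varepsilon$ | $4$ |
| greedy | heavier of greedy and one coreset | $3+\varepsilon$ | $3-\varepsilon$ | $3$ |
| greedy | any comparison-based | | $3-\varepsilon$ | $3$ |
| **any comparison-based** | **any comparison-based** | | $\frac{3+\sqrt5}{2}-\varepsilon$ | $\frac{35}{12}+\varepsilon$ (bipartite) |

*Table 1. Approximation ratios. The parameter ranges are given in Theorems 1–3.*

### 1.2 Our Contribution

Our main result is the lower bound of $(3+\sqrt5)/2$ in Theorem 1. It allows shared randomness, unbounded computation, and coresets of size $n^{1+\Omega(1/\log\log n)}$. The coordinator may even be told the whole ordered graph, provided that it outputs only edges of the coresets.

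Theorem 2 determines the limits of the greedy coreset when the sampling rate is small. The constant 3 of [ABM19, Theorem 3] is tight, and no comparison-based coordinator improves it. The proof in [ABM19] lets the coordinator return a single machine's matching when that is heavier. We show that this step is needed, since without it the ratio is 4. Our upper bounds of 3 and 4 have no $\varepsilon$ term and need multiplicity 1 rather than $O(\varepsilon^{-1}\log(1/\varepsilon))$.

Theorem 3 shows that changing the coreset does beat 3 on bipartite graphs. The best comparison-based ratio for bipartite graphs, with near-linear coresets and constant multiplicity, therefore lies between 2.618 and 2.917. We do not determine it.

**Comparison with prior work.**

- Unlike the examples of [ABB+19, KMT20], Theorem 1 holds for a whole class of coresets. Its constant exceeds 2, although ratio $2+\varepsilon$ is achievable if either the comparison restriction or the distribution of the input is dropped.
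- We start from the instance of [GKK12] and conceal its special matching, following the idea of [AB21]. Our gadget costs an arbitrarily small constant in the ratio. The weights, which make the two restrictions compound, are the other new ingredient.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $x^+=\max\{x,0\}$. Logarithms are to base 2. The maximum size of a matching in $G$ is $\nu(G)$, and its maximum weight under $w$ is $\mathrm{opt}_w(G)$.

An *ordered graph* has a total order on its edges. A *prefix* is the subgraph formed by an initial segment of the order. Weights $w\ge0$ are *consistent* if they are non-increasing along the order. For such $w$, let $G_\theta$ be the prefix of edges of weight at least $\theta$, and define
$$\Lambda(G,w)=\int_0^\infty \nu(G_\theta)\,d\theta .$$
$\mathsf{Greedy}(G)$ scans the edges in order and takes each edge whose endpoints are still unmatched.

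A vector $z\in\mathbb R_{\ge0}^V$ *covers* an edge $uv$ if $z_u+z_v\ge w(uv)$. A matching of covered edges weighs at most $z(V)=\sum_v z_v$. By Egerváry's theorem, all edges of a bipartite graph $G$ can be covered with $z(V)=\mathrm{opt}_w(G)$.

### 2.1 Comparison-Based Randomized Composable Coresets

We use the random $k$-clustering with expected multiplicity $c$ of [ABM19]. Each edge is sent to each of $k$ machines independently with probability $p=c/k$, the *sampling rate*. Machine $i$ receives the graph $G^{(i)}$.

**Definition.** In a *comparison-based $(k,c,s)$-algorithm*, machine $i$ sees $G^{(i)}$, the relative order of its edges, and shared random bits. It returns a subgraph $C_i\subseteq G^{(i)}$ with at most $s$ edges. The coordinator returns a matching $M$ in $H=\bigcup_i C_i$. This matching may depend on the ordered graph $G$, the clustering and the random bits, but not on the weights. The algorithm is *$\alpha$-approximate on $G$* if $\alpha\,\mathbb E[w(M)]\ge \mathrm{opt}_w(G)$ for every consistent $w$.

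The coordinators in our upper bounds use only the coresets and the order of their edges. Equality tests on weights would not affect the lower bounds, because strictly decreasing weights are dense among the consistent ones.

We use the standard reduction to 0/1 weights.

**Lemma 2.1.** *A comparison-based algorithm is $\alpha$-approximate on $G$ if and only if $\alpha\,\mathbb E|M\cap G'|\ge\nu(G')$ for every prefix $G'$. In that case, every consistent $w$ satisfies*
$$\alpha\,\mathbb E[\mathrm{opt}_w(H)]\ge\Lambda(G,w).$$

*Proof.* The indicator of a prefix is consistent, so the condition is necessary. Every matching satisfies $w(M)=\int_0^\infty|M\cap G_\theta|\,d\theta$. Integrating the condition therefore gives $\alpha\,\mathbb E[w(M)]\ge\Lambda(G,w)\ge\mathrm{opt}_w(G)$. Finally, $w(M)\le\mathrm{opt}_w(H)$. ∎

### 2.2 The Hilbert Graph

Let $T_N$ be the bipartite graph whose sides are copies of $[N]$, with an edge $(i,j)$ whenever $i+j\le N+1$. Put $\sigma=\sum_{i=1}^N1/i$.

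**Lemma 2.2.** *If $w(i,j)=\lambda/(i+j)$ with $\lambda>0$, then $\Lambda(T_N,w)\ge\lambda(\sigma-1)$. Moreover, for all $a,b\ge0$,*
$$\frac{(a+b)^2}{i+j}\le\frac{a^2}{i}+\frac{b^2}{j}.\tag{1}$$

*Proof.* For $d\in[N]$, the edges with $i+j=d+1$ form a matching of size $d$. So the matching number at threshold $\theta$ is at least the number of $d\in[N]$ with $\lambda/(d+1)\ge\theta$. Integration gives $\Lambda\ge\sum_{d}\lambda/(d+1)\ge\lambda(\sigma-1)$. Inequality (1) is Cauchy–Schwarz. ∎

For $\lambda=4$, the values $z_i=1/i$ cover $T_N$ at cost $2\sigma$, while $\Lambda\ge4(\sigma-1)$. Thus comparisons alone lose a factor approaching 2 on $T_N$.

## 3 A Lower Bound for All Comparison-Based Coresets

**Theorem 1.** *For every $\varepsilon>0$ there is $a>0$ such that the following holds for infinitely many $n$. There are $m\ge n^{1+a/\log\log n}$ and a family $\mathcal G$ of ordered bipartite graphs, each with $n$ vertices and between $m$ and $2m$ edges, with this property. If a comparison-based $(k,c,s)$-algorithm satisfies*
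$$\frac ck\le\frac1{\log^4 n}\qquad\text{and}\qquad ks\le\frac m{\log n},$$
*and is $\alpha$-approximate on every graph of $\mathcal G$, then $\alpha\ge\frac{3+\sqrt5}{2}-\varepsilon$.*

The MapReduce implementation of [ABM19] takes $k=\sqrt{mc/s}$. Both conditions then hold whenever $cs\le m/\log^8n$. In particular, they hold for size $n\,\mathrm{polylog}\,n$ and multiplicity $\mathrm{polylog}\,n$.

**Overview.** We take a graph made of many large induced matchings, select one of them at random, and replace every edge by Hilbert graphs. The selected matching contributes to $\Lambda$. If the coresets miss it, however, its endpoints need only small values in a cover of $H$.

At the other vertices we install further Hilbert graphs. These increase $\Lambda$ at no additional cost to the cover. Because their presence would identify the selected matching, we control them by random switches whose states cannot be read from a small sample.

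We need the following published result.

**Proposition 3.1** ([GKK12]; see [LNNS26, Proposition 2.2]). *For every sufficiently small $\delta>0$ there is $a'>0$ such that, for infinitely many $\ell$, some $\ell$-vertex graph $R$ has its edges partitioned into $t\ge\ell^{a'/\log\log\ell}$ induced matchings $I_1,\dots,I_t$. Each matching covers exactly $\beta\ell$ vertices, where $1/2-\delta\le\beta\le1/2$.*

### 3.1 The Switches

The next lemma is an instance of bounded indistinguishability [BIVW16]. Its proof uses the dual polynomial for OR of Špalek [Špa08], with the nodes spread out as in Bun and Thaler [BT13]. We include it for completeness.

**Lemma 3.2.** *Let $\delta\in(0,1)$, let $r\ge1$ be an integer, and put $L=\lceil7/\delta\rceil$ and $B=Lr^2$. There are distributions $\mathcal D_0,\mathcal D_1$ on subsets $S\subseteq\mathbb Z_B$ such that:*

1. *Under $\mathcal D_1$, the set $S$ is never empty.*
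2. *Under $\mathcal D_0$, it is empty with probability at least $1-\delta$.*
3. *For every $T\subseteq\mathbb Z_B$ with $|T|\le r$, the law of $S\cap T$ is the same under both.*

*Proof.* Let $Y=\{0,1\}\cup\{Li^2:i\in[r]\}$, and set $\psi(y)=\prod_{y'\in Y\setminus\{y\}}(y'-y)^{-1}$. Since $|Y|=r+2$, Lagrange interpolation gives
$$\sum_{y\in Y}\psi(y)f(y)=0\quad\text{for every polynomial } f \text{ of degree at most } r.\tag{2}$$
In particular, $\psi^+$ and $(-\psi)^+$ have equal total mass. Draw a size $y$ with probability proportional to $\psi^+$ for $\mathcal D_0$, and to $(-\psi)^+$ for $\mathcal D_1$. Then take a uniformly random set of that size.

Property 1 holds because $\psi(0)>0$. For property 2, the identity $i^2\prod_{j\in[r]\setminus\{i\}}|j^2-i^2|=(r-i)!\,(r+i)!/2$ gives
$$\frac{|\psi(Li^2)|}{\psi(0)}=\frac{2}{Li^2-1}\cdot\frac{(r!)^2}{(r-i)!\,(r+i)!}\le\frac4{Li^2}.$$
These ratios sum to less than $7/L\le\delta$. Since $\psi(1)<0$, the size 0 has probability at least $1/(1+\delta)$ under $\mathcal D_0$.

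Given the size $y$, the probability that $S\cap T$ equals a specified set is a polynomial in $y$ of degree $|T|$. So (2) gives property 3. ∎

### 3.2 The Hard Distribution

Fix a small $\delta$ and a large $N$, depending only on $\varepsilon$. Asymptotic notation refers to $\ell\to\infty$. Take $R$ from Proposition 3.1, and apply Lemma 3.2 with $r=\lceil3\log\ell\rceil$. Set
$$\eta=\sqrt5-2,\qquad\gamma=(1+\eta)^2<2.$$

> **The random graph $G$.** The vertex set is $V(R)\times\{+,-\}\times[N]\times\mathbb Z_B$.
>
> 1. **Bulk edges.** For each ordered pair $(u,v)$ with $uv\in E(R)$, each $(i,j)\in E(T_N)$ and each $x\in\mathbb Z_B$, join $(u,+,i,x)$ to $(v,-,j,x)$. This edge has weight $\gamma/(i+j)$.
> 2. **Switches.** Choose $J\in[t]$ uniformly. Independently for each $u\in V(R)$, draw $S_u\sim\mathcal D_0$ if $u\in V(I_J)$, and $S_u\sim\mathcal D_1$ otherwise.
> 3. **Switch edges.** For each $u$, each $(i,j)\in E(T_N)$, each $x\in\mathbb Z_B$ and each $d\in S_u$, join $(u,+,i,x)$ to $(u,-,j,x+d)$. This edge has weight $4/(i+j)$.

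Call these weights $w$. Before making any random choice, fix an order of all potential edges by non-increasing weight. The graph $G$ inherits this order. Let $\mathcal G$ be the support of the distribution. A bulk edge is *special* if it comes from $I_J$.

The signs give a bipartition, and $n=2\ell NB$. The number of bulk edges is $m=t\beta\ell BN(N+1)/2$, so
$$tn/8\le m\le t\ell BN^2.$$
Since $B=O(\log^2\ell)=o(t)$, there are at most $\ell N^2B^2\le m$ switch edges. This gives the edge counts in Theorem 1.

**Lemma 3.3.** *Every $G\in\mathcal G$ satisfies $\Lambda(G,w)\ge\ell B(\sigma-1)(4+\gamma)/2$.*

*Proof.* The special edges form $\beta\ell B$ vertex-disjoint copies of $T_N$ with weights $\gamma/(i+j)$. For each $u\notin V(I_J)$, choose one $d\in S_u$. The corresponding switch edges form $B$ copies of $T_N$ with weights $4/(i+j)$. All these copies are vertex-disjoint, so Lemma 2.2 gives
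$$\Lambda(G,w)\ge\ell B(\sigma-1)\bigl(\beta\gamma+4(1-\beta)\bigr).$$
Now use $\beta\le1/2$ and $\gamma\le4$. ∎

In the next two lemmas, expectations are over $G$, the clustering and the random bits.

**Lemma 3.4.** *The expected number of special edges in $H$ is $o(\ell B)$.*

*Proof.* Fix a machine. Let $Q$ contain each potential edge independently with probability $p$, independently of $J$ and the switches. We may take the machine's input to be $Q\cap E(G)$.

Call $Q$ *good* if, for every $u\in V(R)$, it contains at most $r$ of the potential switch edges of $u$. There are at most $N^2B^2$ such edges for each $u$, and $N^2B^2p/r=O(1/\log n)$. Hence, for large $\ell$,
$$\Pr[Q\text{ is not good}]\le\ell\left(\frac{eN^2B^2p}{r}\right)^r\le\ell\,2^{-r}\le\ell^{-2}\le\frac1t .$$

Condition on a good $Q$ and on the random bits. The bulk edges in the input are now fixed. The switch edges depend on at most $r$ fixed coordinates of each $S_u$, and the sets $S_u$ are independent given $J$. By Lemma 3.2, the input has the same law for every value of $J$. Its order is determined by its edge set. The coreset is therefore independent of $J$, and it contains at most $s/t$ special edges in expectation.

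If $Q$ is not good, the coreset contains at most $s$ special edges. Summing over the machines gives at most $2ks/t\le2\ell BN^2/\log n=o(\ell B)$. ∎

**Lemma 3.5.** $\mathbb E[\mathrm{opt}_w(H)]\le\ell B\bigl(\sigma(1+\eta^2+3\delta)+o(1)\bigr)$.

*Proof.* Define
$$z_{(u,\pm,i,x)}=\begin{cases}1/i&\text{if }S_u\ne\emptyset,\\ \eta^2/i&\text{if }S_u=\emptyset.\end{cases}$$
By (1) with $a=b=1$, this covers every switch edge.

Consider a non-special bulk edge coming from $uv\in E(R)$. Since $I_J$ is induced, one of $u,v$ lies outside $V(I_J)$, and its switch set is nonempty. So this edge is covered too, by (1) with $\{a,b\}=\{1,\eta\}$. The expected cost of $z$ is
$$\mathbb E[z(V)]\le2B\sigma\ell\bigl((1-\beta)+\beta(\eta^2+\delta)\bigr)\le\ell B\sigma(1+\eta^2+3\delta).$$
Each special edge has weight at most 1, so Lemma 3.4 completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 2.1 to each $G\in\mathcal G$ and average. Lemmas 3.3 and 3.5 give
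$$\alpha\ge\frac{(\sigma-1)(4+\gamma)}{2\sigma(1+\eta^2+3\delta)+o(1)}.$$
For small enough $\delta$ and large enough $N$ and $\ell$, the right side is within $\varepsilon$ of
$$\frac{4+(1+\eta)^2}{2(1+\eta^2)}=\frac{10-2\sqrt5}{20-8\sqrt5}=\frac{3+\sqrt5}{2}.\qquad∎$$

**Remark 3.6.** The proof uses only the marginal law of each machine's input. It therefore also applies when every edge goes to exactly one random machine. For $s=n$, the theorem covers $c\log^4n\le k\le n^{a/\log\log n}/\log n$. We make no claim for constant $k$, for $k=n^{\Omega(1)}$, or for messages other than subgraphs.

## 4 Tight Bounds for the Greedy Coreset

In this section the coresets are $M_i=\mathsf{Greedy}(G^{(i)})$, and $M_G=\mathsf{Greedy}(H)$.

**Theorem 2.** *Let $1\le c\le k$.*

**(a)** *For every ordered graph and all consistent weights,*
$$2\,\mathbb E[w(M_G)]+\mathbb E[w(M_1)]\ge\mathrm{opt}_w(G)\qquad\text{and}\qquad4\,\mathbb E[w(M_G)]\ge\mathrm{opt}_w(G).$$
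*Thus returning $M_G$ with probability $2/3$ and $M_1$ otherwise is a comparison-based 3-approximation. Returning the heavier of the two is also a 3-approximation.*

**(b)** *For every $\varepsilon>0$ there is $p_0>0$ such that, whenever $c/k\le p_0$, each of the following holds on some bipartite instance:*

1. *Every comparison-based coordinator has ratio at least $3-\varepsilon$.*
2. *Returning $M_G$ has ratio at least $4-\varepsilon$.*
3. *Returning the heaviest of $M_G,M_1,\dots,M_k$ has ratio at least $3-\varepsilon$.*

### 4.1 Proof of Theorem 2(a)

Every greedy run, restricted to a prefix, is the greedy run on that prefix. It therefore suffices to treat unit weights and then integrate over thresholds.

Fix a maximum matching $M^*$. As in [ABM19], call $e\in M^*$ *free* on a machine if that machine has matched neither endpoint before the position of $e$. Let $q_e$ be the fraction of machines on which $e$ is free. Let $\chi_e$ indicate that $M_G$ has matched neither endpoint before $e$. Both variables are determined by the placement of the earlier edges. Let $Z$ be the set of edges of $M^*$ that are disjoint from $V(M_G)$.

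Counting the vertices of $M_G$ gives
$$2|M_G|\ge|M^*|-|Z|+|M^*\cap M_G|.$$
Every edge of $M_i$ meets $V(M_G)$, so it contains at most one vertex of $V(Z)$. Every edge of $Z$ that is not free on machine $i$ meets $M_i$. Hence
$$\frac1k\sum_i|M_i|\ge\sum_{e\in Z}(1-q_e).$$
An edge $e\in M^*$ lies in $M_G$ exactly when $\chi_e=1$ and $e\in H$. If $e\in Z$, then $\chi_e=1$ and $e\notin H$. Adding the two inequalities gives
$$2|M_G|+\frac1k\sum_i|M_i|\ge|M^*|+\sum_{e\in M^*}\chi_e\bigl(\mathbf 1[e\in H]-q_e\mathbf 1[e\notin H]\bigr).$$

Condition on the placement of the edges before $e$. Then $e\notin H$ has probability $(1-p)^{kq_e}\le\exp(-q_e)\le1/(1+q_e)$. So every term of the last sum has nonnegative expectation. Symmetry of the machines gives the first claim. The second follows from $|M_1|\le2|M_G|$. ∎

### 4.2 Proof of Theorem 2(b)

As in the examples of [ABB+19, KMT20], we use complete bipartite blocks to keep a matching out of the coresets.

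Let $F$ be a fixed bipartite graph of maximum degree $\Delta$, and let $\delta\in(0,1/2)$. Take $B$ disjoint copies of $F$, and let $A_v$ be the set of copies of a vertex $v$. A *shield at $v$* consists of:

- two new vertex sets $U_v,U'_v$, each of size $\lfloor(1-2\delta)B\rfloor$;
- all edges between $A_v$ and $U_v$;
- a perfect matching between $U_v$ and $U'_v$, whose edges we call *tails*.

The edges of a shield are consecutive in the order. The stars from the vertices of $U_v$ to $A_v$ come first, one star at a time, and the tails come last. Adding shields keeps the graph bipartite. Below, $B\to\infty$ with all other parameters fixed.

**Lemma 4.1.** *If $p\Delta\le\delta/2$ and each vertex of $F$ has at most one shield, then $H$ contains no tail with probability $1-o(1)$.*

*Proof.* Fix a machine and a shield at $v$. With probability $1-o(1)$, the machine receives at most $\delta B$ edges of the copies of $F$ that meet $A_v$. Condition on any such outcome. Whenever a star of the shield is reached, at least $\delta B$ vertices of $A_v$ are unmatched. So the center of the star stays unmatched with probability at most $(1-p)^{\delta B}$. By a union bound, with probability $1-o(1)$ every machine matches all of every $U_v$ before reaching its tails. ∎

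All matchings below have weight $O(B)$, so events of probability $o(1)$ change expectations by $o(B)$.

**Item 1.** Let $F=T_N$ with weights $4/(i+j)$. At each vertex of index $i$, on either side, put a shield whose edges all have weight $1/i$. Order the edges by non-increasing weight, keeping each shield consecutive. Take $p_0=\delta/(2N)$.

Assign the value $1/i$ to every copy of a vertex of index $i$. This covers all edges except the tails, so $\mathbb E[\mathrm{opt}_w(H)]\le2B\sigma+o(B)$. The tails form a matching disjoint from the copies of $F$, so
$$\Lambda(G,w)\ge4B(\sigma-1)+2\sigma\lfloor(1-2\delta)B\rfloor.$$
By Lemma 2.1, the ratio is at least $3-2/\sigma-2\delta-o(1)$. Take $N$ large and $\delta$ small.

**Item 2.** For $d\ge2$, let $F$ consist of a *core* $K_{d,d}$ with one leaf attached to each core vertex. Put a shield at every core vertex. Order all core edges first, row by row within each core, then the leaf edges, then the shields. Use unit weights; an arbitrarily small perturbation forces this order. Take $p_0=\min\{\delta/(2d+2),\,1/(2d^4)\}$. The leaf edges and the tails show that $\nu(G)\ge4d(1-\delta)B-o(B)$.

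Consider one core. Each of its edges is sent to some machine with probability at least $1-1/e$, independently. If we run greedy on the edges that are sent, row $i$ stays unmatched with probability at most $e^{-(d-i+1)}$. This run therefore finds at least $d-1$ edges in expectation.

An edge that is sent can be missing from $H$ only if the first machine receiving it also receives an adjacent core edge. This has probability at most $2dp$. So, with probability at least $1-2d^3p$, the run above agrees with $M_G$ on this core. Hence $M_G$ has at least $d-1-2d^4p\ge d-2$ edges in the core in expectation.

These counts are independent across cores, so $M_G$ has at least $(d-2-o(1))B$ core edges with probability $1-o(1)$. Every non-tail edge uses one of the $2dB$ core vertices, and a core edge uses two. Thus $|M_G|\le(d+2+o(1))B$ with probability $1-o(1)$. The ratio is at least $4d(1-\delta)/(d+2)-o(1)$. Take $d$ large and $\delta$ small.

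**Item 3.** Add $B$ further copies of $F$ to the preceding instance. They are not joined to any shield, and their core edges also come first. Now $\nu(G)\ge(6-4\delta)dB-o(B)$. The same argument gives $|M_G|\le(2d+4+o(1))B$ with probability $1-o(1)$.

With probability $1-o(1)$, each $M_i$ has at most $2dB$ edges in the old part. It has at most $B$ edges in the new part, where the machine receives only $(p(d^2+2d)+o(1))B$ edges. So the ratio is at least $(6-4\delta)d/(2d+4)-o(1)$, which can be made arbitrarily close to 3. ∎

## 5 A Comparison-Based Coreset with Ratio Below Three

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c=O(1/\varepsilon)$ and $s=O(n/\varepsilon)$ such that, for every $k\ge c$, some polynomial-time comparison-based $(k,c,s)$-algorithm is $(35/12+\varepsilon)$-approximate on all $n$-vertex bipartite graphs.*

We supplement the greedy matching with degree-bounded greedy scans, a device from two-pass streaming algorithms [KMM12]. Fix $\delta\in(0,1)$, and define *checkpoints* by $j_1=1$ and $j_{h+1}=\lfloor(1+\delta)j_h\rfloor+1$.

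> **The coreset.**
>
> 1. Compute the greedy matching. Let $X_j$ be the vertex set of its first $j$ edges.
> 2. For each checkpoint $j$ up to the size of this matching, build a set $P_j$. Scan in order all edges $uv$ with $u\in X_j$ and $v\notin X_j$. Add $uv$ if $u$ has no edge in $P_j$ and $v$ has fewer than three.
> 3. Return the greedy matching together with all the sets $P_j$.

Since $|P_j|\le2j$, the size is $O(n/\delta)$. Deleting edges that no scan accepts does not change any scan. The coordinator can thus recover the greedy matching $M_1$ and the sets $X_j,P_j$ of machine 1 from its coreset. From now on, these symbols refer to machine 1.

**Notation.** Let $H'$ be a prefix of $H$. Put $X=V(M_1\cap H')$, let $j$ be the largest checkpoint not exceeding $|M_1\cap H'|$, and put $P'=P_j\cap H'$. A pair of vertices is *blocked for $H'$* if both of the following hold:

- It meets $X$.
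- If exactly one of its vertices lies in $X_j$, then that vertex has an edge in $P'$, or the other vertex has three.

If $X$ is empty, no pair is blocked. Let $U(H')$ be the matching number of the graph formed by $H'$ and all pairs blocked for $H'$. The coordinator can compute this number, and uses it in place of the matching number of the corresponding prefix of $G$.

The first lemma adapts the free-edge argument of [ABM19].

**Lemma 5.1.** *Every prefix $G'$ of $G$ satisfies $\mathbb E[U(H\cap G')]\ge(1-1/c)\,\nu(G')$.*

*Proof.* Fix an edge $e$ of a maximum matching of $G'$. Here, call $e$ *free* on machine $i$ if it belongs to the coreset of $G^{(i)}\cup\{e\}$. These events are independent, have a common probability $q$, and do not depend on where $e$ is sent. Therefore
$$\Pr[e\text{ is free on machine 1 and }e\notin H]=q(1-p)(1-pq)^{k-1}\le q\exp(-cq)\le1/c.$$
If $e$ is not free on machine 1, then each scan that considers $e$ rejects it because of earlier accepted edges. Those edges lie in $H\cap G'$, so $e$ is blocked for $H\cap G'$. Summing over $e$ proves the lemma. ∎

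**Lemma 5.2.** *For all consistent weights $w$ on $H$,*
$$\int_0^\infty U(H_\theta)\,d\theta\le\left(\frac{35}{12}+4\delta\right)\mathrm{opt}_w(H).$$

*Proof.* Let $z$ cover $H$ with $z(V)=\mathrm{opt}_w(H)$. Fix $\theta>0$ and use the notation above for $H'=H_\theta$. Call $v$ *large* if $z_v\ge\theta/2$, and *small* otherwise. Let $\xi=|X\setminus X_j|$, and define the following counts:

- $a_0$: large vertices;
- $a_1$: small vertices in $X$;
- $a_2$: small vertices in $X$ with $z_v\ge\theta/10$;
- $a_3$: vertices outside $X$ with $z_v>9\theta/10$;
- $a_4$: large vertices in $X$.

Take a matching that attains $U(H_\theta)$. Discard the at most $a_0+\xi$ pairs that contain a large vertex or meet $X\setminus X_j$, and call the remainder $Z$. No edge of $H_\theta$ has two small endpoints. So every pair in $Z$ is blocked and meets $X_j$. In particular, $|Z|\le a_1$.

Suppose a small $u\in X_j$ has an edge $uv\in P'$. Then $z_u\ge\theta/10$ or $z_v>9\theta/10$. There are thus at most $a_2+3(a_3+\xi)$ such vertices $u$. A small $v\notin X_j$ with three edges in $P'$ has three large neighbors in $X_j$, none of which has another edge in $P'$. There are thus at most $a_4/3$ such vertices $v$.

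Each pair in $Z$ either has two vertices in $X_j$, or has one and also contains a vertex of one of these two kinds. Hence
$$2|Z|\le a_1+a_2+3a_3+3\xi+a_4/3.$$
Adding a quarter of this inequality to half of $|Z|\le a_1$ bounds $|Z|$, and yields
$$U(H_\theta)\le a_0+2\xi+A(\theta),\qquad A(\theta)=\tfrac34a_1+\tfrac14a_2+\tfrac34a_3+\tfrac1{12}a_4.$$
We have $\int a_0\,d\theta=2z(V)$. The spacing of the checkpoints gives $\xi\le2\delta|M_1\cap H_\theta|$, so $\int2\xi\,d\theta\le4\delta\,w(M_1)\le4\delta\,z(V)$. It remains to show that $\int A\,d\theta\le\frac{11}{12}z(V)$.

A vertex $v$ unmatched by $M_1$ contributes $\frac34\cdot\frac{10}9z_v=\frac56z_v$ to this integral. Now take an edge of $M_1$ of weight $\omega$, with endpoint values $x\le y$, so that $x+y\ge\omega$. Its endpoints lie in $X$ exactly when $\theta\le\omega$, and the endpoint of value $y$ is then large. Together they contribute
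$$\Phi=\tfrac34(\omega-2x)^++\tfrac14\bigl(\min\{\omega,10x\}-2x\bigr)^++\tfrac34\Bigl[\bigl(\tfrac{10x}9-\omega\bigr)^++\bigl(\tfrac{10y}9-\omega\bigr)^+\Bigr]+\tfrac1{12}\bigl(\omega+\min\{\omega,2x\}\bigr).$$
We claim that $\Phi\le\frac{11}{12}(x+y)$. The slope of $\Phi$ in $y$ is at most $5/6$, so we may assume $y=\max\{x,\omega-x\}$.

- If $x\ge\omega/2$, then $y=x$ and $\Phi=\frac\omega6+\frac32\bigl(\frac{10x}9-\omega\bigr)^+\le\frac53x$.
- If $x<\omega/2$, scale so that $\omega=x+y=1$. For $x\le\frac1{10}$ we get $\Phi=\frac{11}{12}-\frac x6$. For $x\ge\frac1{10}$ we get $\Phi=\frac{13}{12}-\frac{11x}6\le\frac9{10}$.

The claim holds in each case. Summing the contributions proves the lemma. ∎

*Proof of Theorem 3.* Put $\rho=35/12+4\delta$. For every outcome of the coresets, we claim there is a distribution over matchings $M$ of $H$ such that
$$\rho\,\mathbb E|M\cap H'|\ge U(H')\quad\text{for every prefix }H'\text{ of }H.\tag{3}$$
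Otherwise, linear programming duality gives multipliers $\lambda_{H'}\ge0$ with
$$\rho\max_M\sum_{H'}\lambda_{H'}|M\cap H'|<\sum_{H'}\lambda_{H'}U(H').$$
The consistent weights $w=\sum_{H'}\lambda_{H'}\mathbf 1_{H'}$ then contradict Lemma 5.2.

The coordinator solves (3) over the bipartite matching polytope of $H$, decomposes the solution into matchings, and samples one. This takes polynomial time and uses no weights. By Lemmas 5.1 and 2.1, the ratio is at most $\rho/(1-1/c)$. Taking $\delta=\Theta(\varepsilon)$ and $c=\Theta(1/\varepsilon)$ completes the proof. ∎
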